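\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the exact formulae for the Lindley process\\ with Laplace jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the recursive formulae of Lucrezia, Sacerdote and Zucca for the Lindley process with i.i.d.\ Laplace increments and a fixed starting point. They describe the law of the position at time $n$ and the law of the first exit time from $[0,h)$. Both have the stated form because, interval by interval, they solve a linear differential equation with constant coefficients. One comparison of coefficients then gives the recursions, for all values of the parameters. Some misprints in the arXiv version of the formulae are corrected.
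\end{abstract}

\noindent\emph{Key words and phrases:} Lindley process, Laplace distribution, First exit time, Green's function.

\section{Introduction}

The law of a free random walk after $n$ steps is a convolution power. A boundary destroys this structure, and the law of the constrained walk is usually known only through transforms or limit theorems \cite{Feller}. Exact expressions at finite times tend to come with long computations, even for simple jump distributions.

The constrained walk studied here is the Lindley process
\begin{equation}\label{Lindley}
W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\ge 0,
\end{equation}
with i.i.d.\ increments $Z_n$. It gives the successive waiting times in a single server queue \cite{Lindley}. It is also the statistic of the CUSUM test \cite{Page}, whose run length is the first exit time (FET) of the process from $[0,h)$.

Exact results are mostly tied to exponential distributions. Transforms of the transient laws are classical for queues with exponential interarrival or service times \cite{Takacs}. For CUSUM schemes with exponential observations, Vardeman and Ray \cite{VR} found the mean run length and Gan \cite{Gan} found its distribution. Lucrezia, Sacerdote and Zucca \cite{LSZ} treated Laplace increments with location $\mu$ and scale $\sigma$. They showed that the density of $W_n$, and the probability of exit at time $n$ as a function of $x$, are piecewise exponential polynomials. They also gave the partitions, bounds on the degrees and recursions for the coefficients. Their proof consists of six inductions, one for each problem and range of $\mu$. Each inserts the formula into a one-step integral equation, integrates piece by piece, expands the resulting incomplete Gamma functions and regroups the powers. We know of no other proof.

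Our proof uses the fact that the Laplace density is the Green's function of
\[
L=1-\sigma^2\frac{d^2}{dy^2}.
\]
This device is well known. Comtet and Majumdar \cite{CM} used it for a generating function of the maximum of the walk with $\mu=0$, and Majumdar, Schehr and Wergen \cite[Appendix B]{MSW} used it for a persistence probability with drift. Here we iterate it at finite times, in the spirit of the method of steps for delay equations \cite{BC}. The density $f_n$ of $W_n$ satisfies $Lf_n(u)=f_{n-1}(u-\mu)$. Follow the points $u,u-\mu,u-2\mu,\dots$ until they leave the half-line or time runs out. If this takes $m$ steps, then $L^mf_n=0$ near $u$. This one observation gives the exponential polynomials, the partition and the degrees, without any integration, and it applies equally to the FET. All the recursions for the polynomials then come from one lemma. Gamma functions serve only to write the result in the notation of \cite{LSZ}.

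Section 2 states the two lemmas that we need. Sections 3 and 4 state the results on the position and on the FET, which cover the six theorems and three corollaries of \cite{LSZ}. The proofs are in Sections 5 and 6 and use no result of \cite{LSZ}. Some recursions are misprinted in \cite{LSZ} and are false as printed, so we prove their corrected form. Section 7 gives an example and the comparison. All references to \cite{LSZ} concern the arXiv version; we have not compared it with the journal version.

\section{Lindley process and the Laplace kernel}

Throughout, $\mu\in\mathbb R$, $\sigma>0$, and the increments in (\ref{Lindley}) are independent with density $e^{-|z-\mu|/\sigma}/(2\sigma)$. Thus
\begin{equation}\label{cdf}
\mathbb P(z+Z_1\le 0)=
\begin{cases}
\frac12e^{-(z+\mu)/\sigma} & z\ge-\mu,\\[2pt]
1-\frac12e^{(z+\mu)/\sigma} & z\le-\mu.
\end{cases}
\end{equation}
We write $y^+=\max(0,y)$, $\delta_{i,j}$ for the Kronecker delta, and $G|_I$ for the increment of $G$ over an interval $I$.

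We use two textbook facts \cite[Chapter 3]{CL}, valid on any nonempty open interval. The functions $y^je^{\lambda y}$ are linearly independent. Moreover,
\begin{equation}\label{kernel}
L^mv=0\iff v(y)=a(y)e^{y/\sigma}+b(y)e^{-y/\sigma}\ \text{ with polynomials $a,b$ of degree less than $m$.}
\end{equation}

Let $\rho$ be a positive measure on $\mathbb R$ that is finite or has a bounded density, and put
\begin{equation}\label{wRL}
w(y)=\int_{\mathbb R} e^{-|y-z|/\sigma}\rho(dz),\qquad
R(y)=\int_{[y,\infty)}e^{-z/\sigma}\rho(dz),\qquad
\Lambda(y)=\int_{(-\infty,y]}e^{z/\sigma}\rho(dz).
\end{equation}

\begin{lemma}\label{Green}
On an open interval where $\rho$ has a continuous density $g$, the function $w$ is of class $C^2$ and
\begin{equation}\label{three}
w+\sigma w'=2e^{y/\sigma}R,\qquad w-\sigma w'=2e^{-y/\sigma}\Lambda,\qquad Lw=2\sigma g.
\end{equation}
\end{lemma}

The recursions for the position and for the FET have the same right-hand sides, which we write once.

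\begin{notation}\label{Not}
Fix $\theta\in\mathbb R$ and let $t=y-\theta$. Suppose that $\mathbb R$ is cut into finitely many intervals $I^i=(\tau_i,\tau_{i+1})$, numbered from left to right. Suppose also that $\rho$ consists of a mass $\kappa\ge0$ at the cut point $0$ and of a bounded density, equal on $I^i$ to
\[
g(y)=a^i(t)e^{y/\sigma}+b^i(t)e^{-y/\sigma}+d^i,
\]
where $a^i(t)=\sum_ka^{(i,k)}t^k$ and $b^i(t)=\sum_kb^{(i,k)}t^k$ are polynomials and $d^i$ is a constant.

For a polynomial $p$, let $J_\lambda p$ be the usual primitive of $p(t)e^{\lambda y}$. It is a polynomial times $e^{\lambda y}$, given by linearity from
\[
J_0t^k=\frac{t^{k+1}}{k+1},\qquad
J_\lambda t^k=-\frac{e^{\lambda\theta}\,\Gamma(k+1,-\lambda t)}{(-\lambda)^{k+1}}\quad(\lambda\ne0),\qquad
\Gamma(k+1,z)=k!\,e^{-z}\sum_{j=0}^k\frac{z^j}{j!}.
\]
On $I^i$ the functions $ge^{-y/\sigma}$ and $ge^{y/\sigma}$ therefore have the primitives
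\[
\Phi^i=J_0a^i+J_{-2/\sigma}b^i-\sigma d^ie^{-y/\sigma},\qquad
\Psi^i=J_{2/\sigma}a^i+J_0b^i+\sigma d^ie^{y/\sigma}.
\]
As $g$ is bounded, $a^i=0$ on the last interval and $b^i=0$ on the first. So $R$ and the last $\Phi^i$ vanish at $+\infty$, while $\Lambda$ and the first $\Psi^i$ vanish at $-\infty$. By (\ref{wRL}),
\begin{equation}\label{tails}
R(\tau_{i+1})=\kappa\mathbf 1_{\{\tau_{i+1}\le0\}}+\sum_{s>i}\Phi^s\big|_{I^s},\qquad
\Lambda(\tau_i)=\kappa\mathbf 1_{\{\tau_i\ge0\}}+\sum_{s<i}\Psi^s\big|_{I^s}.
\end{equation}
For $j\ge0$ we set
\begin{subequations}\label{update}
\begin{align}
\mathcal A^{(i,j)}&=\delta_{j,0}\big[R(\tau_{i+1})+\Phi^i(\tau_{i+1})\big]
-\sum_{k\ge(j-1)^+}\frac{k!}{j!}\Big(-\frac\sigma2\Big)^{k-j+1}a^{(i,k)},\label{updateA}\\
\mathcal B^{(i,j)}&=\delta_{j,0}\big[\Lambda(\tau_i)-\Psi^i(\tau_i)\big]
+\sum_{k\ge(j-1)^+}\frac{k!}{j!}\Big(\frac\sigma2\Big)^{k-j+1}b^{(i,k)}.\label{updateB}
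\end{align}
\end{subequations}
\end{notation}

\begin{lemma}\label{Coeff}
In the setting of Notation \ref{Not}, suppose that $w(y)=A(t)e^{y/\sigma}+B(t)e^{-y/\sigma}+C$ on a nonempty open subinterval of $I^i$, with polynomials $A,B$ and a constant $C$. Then
\[
A(t)=\sum_j\mathcal A^{(i,j)}t^j,\qquad B(t)=\sum_j\mathcal B^{(i,j)}t^j,\qquad C=2\sigma d^i.
\]
\end{lemma}

In the next two sections $\theta_n=\theta_0+n\mu$, where $\theta_0$ is any fixed real number. Its choice only fixes the point about which the polynomials are expanded.

\section{Distribution of $W_n$}

Let $\nu_n$ be the law of $W_n$ and let $c_n=\mathbb P(W_n=0)$. For $n\ge1$ put $I_n^0=(-\infty,0)$. If $\mu\ge0$, put
\begin{gather*}
I_n^i=((i-1)\mu,i\mu)\quad(1\le i<n),\qquad I_n^n=((n-1)\mu,x+n\mu),\qquad I_n^{n+1}=(x+n\mu,\infty),\\
m_n^i=\min(n,i),\qquad i^*=i-1.
\end{gather*}
If $\mu<0$, put
\[
I_n^1=(0,(x+n\mu)^+),\qquad I_n^2=((x+n\mu)^+,\infty),\qquad m_n^i=n,\qquad i^*=i.
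\]
Empty intervals are ignored. In both cases $I_{n+1}^i-\mu\subset I_n^{i^*}$ for $i\ge1$.

\begin{thm}\label{Position}
Let $\mu\in\mathbb R$, $\sigma>0$, $x\ge0$ and $n\ge1$. The law of $W_n$ consists of the mass $c_n$ at $0$ and of a continuous density $f_n$ on $(0,\infty)$. For $u\in I_n^i$, $i\ge1$,
\begin{equation}\label{fn}
f_n(u)=\frac1{(2\sigma)^n}\sum_{j=0}^{m_n^i-1}\Big[a_n^{(i,j)}e^{u/\sigma}+b_n^{(i,j)}e^{-u/\sigma}\Big](u-\theta_n)^j,
\end{equation}
and all $a_n^{(i,j)}$ vanish on the last interval.

Apply Notation \ref{Not} to $\rho=(2\sigma)^n\nu_n$. That is, take the intervals $I_n^i$, the coefficients $a_n^{(i,k)},b_n^{(i,k)}$ (zero for $i=0$), $d^i=0$, $\theta=\theta_n$ and $\kappa=(2\sigma)^nc_n$. Then, for $i\ge1$ and $0\le j<m_{n+1}^i$,
\begin{equation}\label{recPos}
a_{n+1}^{(i,j)}=e^{-\mu/\sigma}\mathcal A^{(i^*,j)},\qquad
b_{n+1}^{(i,j)}=e^{\mu/\sigma}\mathcal B^{(i^*,j)},
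\end{equation}
and
\begin{equation}\label{atom}
c_{n+1}=
\begin{cases}
\dfrac{e^{-\mu/\sigma}R(0)}{2(2\sigma)^n}=\sigma f_{n+1}(0+) & \mu\ge0,\\[10pt]
c_n+\displaystyle\int_0^{-\mu}f_n(z)\,dz+\dfrac{e^{-\mu/\sigma}R(-\mu)-e^{\mu/\sigma}\Lambda(-\mu)}{2(2\sigma)^n} & \mu<0.
\end{cases}
\end{equation}
The recursion starts from
\[
a_1^{(1,0)}=e^{-(x+\mu)/\sigma},\qquad b_1^{(2,0)}=e^{(x+\mu)/\sigma},\qquad b_1^{(1,0)}=a_1^{(2,0)}=0,
\]
and from $c_1$, which is (\ref{cdf}) at $z=x$.
\end{thm}

\begin{rem}
The second line of (\ref{atom}) is explicit in the coefficients. Add a cut at $-\mu$. Then $R(-\mu)$ and $\Lambda(-\mu)$ are given by (\ref{tails}), and $(2\sigma)^nf_n$ has the primitive $J_{1/\sigma}a^i+J_{-1/\sigma}b^i$ on each interval.
\end{rem}

\begin{rem}
With $\theta_0=0$ we obtain Theorem 3.4 and Corollary 3.6 of \cite{LSZ} for $\mu\ge0$, and its Theorem 3.8 for $-x<\mu<0$. With $\theta_0=-\mu$ and $\mu\le-x$ we obtain its Theorem 3.9, since only the last interval of $(0,\infty)$ is then nonempty.
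\end{rem}

\section{First exit time of $W_n$}

Fix $h>0$. For $0\le x<h$ let $N_x=\min\{n\ge1:W_n\ge h\}$ and $P(n|x)=\mathbb P(N_x=n)$, so that $P(0|x)=0$. For $n\ge1$ cut $(0,h)$ at those of the points
\begin{equation}\label{cuts}
h-s\mu\quad(1\le s\le n),\qquad -s\mu\quad(1\le s\le n-1)
\end{equation}
that belong to it. Call the resulting open intervals $I_n^1,\dots,I_n^{\ell_n}$, from left to right. The following table gives their number and defines $m_n^i$ and $\eta_n^i$ for $1\le i\le\ell_n$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 & \ell_n & m_n^i & \eta_n^i\\ \hline
\mu>0 & \min(n+1,\lceil h/\mu\rceil) & \min(n,\ell_n-i+1) & \delta_{n,\,\ell_n-i+1}\\
\mu<0 & \min(n,\lceil h/|\mu|\rceil) & i & P(n-i|0)\\
\mu=0 & 1 & n & 0
\end{array}
\]
We add the outer intervals $I_n^0=(-\infty,0)$ and $I_n^{\ell_n+1}=(h,\infty)$, with $\eta_n^0=P(n|0)$ and $\eta_n^{\ell_n+1}=0$.

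If $\tau$ is an endpoint at time $n$ and $\tau-\mu\in(0,h)$, then $\tau-\mu$ is a cut point at time $n+1$, by (\ref{cuts}). Hence, for $1\le i\le\ell_{n+1}$, the translate $I_{n+1}^i+\mu$ lies in a single interval, which we call $I_n^{i^*}$.

\begin{thm}\label{FET}
Let $\mu\in\mathbb R$, $\sigma>0$, $h>0$ and $n\ge1$. The function $P(n|\cdot)$ is continuous on $[0,h)$. For $x\in I_n^i$, $1\le i\le\ell_n$,
\begin{equation}\label{Pn}
P(n|x)=\eta_n^i+\frac1{2^n\sigma^{n-1}}\sum_{j=0}^{m_n^i-1}\Big[\alpha_n^{(i,j)}e^{x/\sigma}+\beta_n^{(i,j)}e^{-x/\sigma}\Big](x+\theta_n)^j.
\end{equation}
If $\mu=0$, then $\beta_n^{(1,n-1)}=0$.

Apply Notation \ref{Not} with the intervals $I_n^i$, the coefficients $\alpha_n^{(i,k)},\beta_n^{(i,k)}$ (zero on the outer intervals), $d^i=2^n\sigma^{n-1}\eta_n^i$, $\theta=-\theta_n$ and $\kappa=0$. Then, for $1\le i\le\ell_{n+1}$ and $0\le j<m_{n+1}^i$,
\begin{equation}\label{recFET}
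\alpha_{n+1}^{(i,j)}=e^{\mu/\sigma}\mathcal A^{(i^*,j)},\qquad
\beta_{n+1}^{(i,j)}=e^{-\mu/\sigma}\mathcal B^{(i^*,j)},\qquad
\eta_{n+1}^i=\eta_n^{i^*}.
\end{equation}
The initial triple $(\alpha_1^{(i,0)},\beta_1^{(i,0)},\eta_1^i)$ is $(e^{(\mu-h)/\sigma},0,0)$ where $x<h-\mu$, and $(0,-e^{(h-\mu)/\sigma},1)$ where $x>h-\mu$.
\end{thm}

\begin{corollary}\label{Large}
Let $0\le x<h\le|\mu|$.
\begin{itemize}
\item[(i)] If $\mu>0$, put $q=\frac12(1+h/\sigma)e^{-\mu/\sigma}$. Then
\[
P(1|x)=1-\tfrac12e^{(h-\mu-x)/\sigma},\qquad
P(n|x)=\tfrac12(1-q)q^{n-2}e^{(h-\mu-x)/\sigma}\quad(n\ge2).
\]
\item[(ii)] If $\mu<0$, then $P(n|x)=\eta_n+\alpha_ne^{x/\sigma}$ for $n\ge1$, where $\eta_1=0$, $\alpha_1=\frac12e^{(\mu-h)/\sigma}$ and
\[
\eta_{n+1}=\eta_n+\alpha_n,\qquad
\alpha_{n+1}=\tfrac12e^{\mu/\sigma}\big[(h/\sigma-1)\alpha_n-e^{-h/\sigma}\eta_n\big].
\]
\end{itemize}
\end{corollary}

\begin{rem}
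Theorem \ref{FET} gives Theorems 4.1 and 4.5 of \cite{LSZ} with $\theta_0=0$, and its Theorem 4.3 with $\theta_0=-\mu$. The summands in (\ref{tails}) play the role of the constants $K_n^j$ of that paper. For $\mu<0$ our bound $m_n^i=i$ sharpens the bound $n$ stated there, and we omit an empty interval that can occur there when $h/|\mu|$ is an integer. Corollary \ref{Large} gives Corollaries 4.2 and 4.4 of \cite{LSZ}.
\end{rem}

\section{Proofs of the lemmas and of the theorem on the position}

\subsection{Proof of Lemma \ref{Green}}
\begin{proof}
On the interval we have $w=e^{y/\sigma}R+e^{-y/\sigma}\Lambda$, with $R'=-ge^{-y/\sigma}$ and $\Lambda'=ge^{y/\sigma}$. When we differentiate $w$ the two terms containing $g$ cancel, so $\sigma w'=e^{y/\sigma}R-e^{-y/\sigma}\Lambda$. This gives the first two identities. A second differentiation gives $\sigma^2w''=w-2\sigma g$.
\end{proof}

\subsection{Proof of Lemma \ref{Coeff}}
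\begin{proof}
The functions $R+\Phi^i$ and $\Lambda-\Psi^i$ have zero derivative on $I^i$. Letting $y\uparrow\tau_{i+1}$ in the first and $y\downarrow\tau_i$ in the second, we see that their constant values $K$ and $M$ are the square brackets in (\ref{updateA}) and (\ref{updateB}). On the given subinterval, (\ref{three}) yields
\[
R=A+\tfrac\sigma2A'+\tfrac\sigma2B'e^{-2y/\sigma}+\tfrac C2e^{-y/\sigma},\qquad
\Lambda=B-\tfrac\sigma2B'-\tfrac\sigma2A'e^{2y/\sigma}+\tfrac C2e^{y/\sigma}.
\]
We apply linear independence to $R+\Phi^i=K$ and $\Lambda-\Psi^i=M$. The terms in $e^{-y/\sigma}$ give $C=2\sigma d^i$. The terms without an exponential give, with $D=d/dt$,
\[
\big(1+\tfrac\sigma2D\big)A=K-J_0a^i,\qquad \big(1-\tfrac\sigma2D\big)B=M+J_0b^i.
\]
On polynomials the inverse of $1\pm\frac\sigma2D$ is the terminating series $\sum_{s\ge0}(\mp\frac\sigma2D)^s$. It fixes constants and maps $t^{k+1}/(k+1)$ to $\sum_{j=0}^{k+1}\frac{k!}{j!}(\mp\frac\sigma2)^{k-j+1}t^j$. This is (\ref{update}).
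\end{proof}

\subsection{Proof of Theorem \ref{Position}}
\begin{proof}
On $(0,\infty)$ the laws of $W_{k+1}$ and of $W_k+Z_{k+1}$ agree. So $W_{k+1}$ has there the density
\begin{equation}\label{forward}
f_{k+1}(u)=\frac1{2\sigma}\int e^{-|u-\mu-z|/\sigma}\nu_k(dz),\qquad u>0,\ k\ge0,
\end{equation}
which is continuous and at most $1/(2\sigma)$. The case $k=0$ gives the initial coefficients.

\medskip\noindent\textbf{Form of the density.}
Put $f_0=0$ on $\mathbb R\setminus\{x\}$, and $f_k=0$ on $(-\infty,0)$ for $k\ge1$. Then $f_k$ is a continuous density of $\nu_k$ away from one exceptional point, which is $x$ for $k=0$ and $0$ for $k\ge1$. By Lemma \ref{Green},
\begin{equation}\label{odeF}
Lf_{k+1}(u)=f_k(u-\mu)
\end{equation}
whenever $u>0$ and $u-\mu$ is not that point.

Let $I=I_n^i$ and $m=m_n^i$. The translates $I-s\mu$ with $0\le s<m$ lie in $(0,\infty)$. This is clear if $\mu<0$, and if $\mu\ge0$ it follows from $\inf I\ge(m-1)\mu$. The next translate $I-m\mu$ equals $(-\mu,0)$ if $m<n$, and does not contain $x$ if $m=n$. We may therefore apply (\ref{odeF}) $m$ times, gaining two derivatives each time, and
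\[
L^mf_n(u)=f_{n-m}(u-m\mu)=0,\qquad u\in I.
\]
By (\ref{kernel}) this is (\ref{fn}). On the last interval the terms in $e^{u/\sigma}$ vanish because $f_n$ is bounded.

\medskip\noindent\textbf{Coefficients.}
Take $\rho=(2\sigma)^n\nu_n$. By (\ref{forward}), $w(y)=(2\sigma)^{n+1}f_{n+1}(y+\mu)$ on $I_{n+1}^i-\mu\subset I_n^{i^*}$. Since $y+\mu-\theta_{n+1}=y-\theta_n=t$, formula (\ref{fn}) at time $n+1$ shows that Lemma \ref{Coeff} applies with
\[
A(t)=e^{\mu/\sigma}\sum_ja_{n+1}^{(i,j)}t^j,\qquad B(t)=e^{-\mu/\sigma}\sum_jb_{n+1}^{(i,j)}t^j,\qquad C=0.
\]
This gives (\ref{recPos}).

\medskip\noindent\textbf{Mass at zero.}
The mass $c_{n+1}$ is the integral of (\ref{cdf}) against $\nu_n(dz)$. If $\mu\ge0$ only the first line of (\ref{cdf}) occurs, and by (\ref{forward}) the same integral equals $\sigma f_{n+1}(0+)$. If $\mu<0$ we split the integral at $-\mu$, which is not an atom of $\nu_n$. These are the two lines of (\ref{atom}).
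\end{proof}

\section{Proofs of the results on the FET}

\subsection{Proof of Theorem \ref{FET}}
\begin{proof}
Define functions on $\mathbb R$ by $p_0=\mathbf 1_{[h,\infty)}$ and, for $k\ge1$, by $p_k(z)=P(k|z^+)$ if $z<h$ and $p_k(z)=0$ if $z\ge h$. The Markov property at time $1$ gives
\begin{equation}\label{backward}
P(k+1|x)=\mathbb E\,p_k(x+Z_1)=\frac1{2\sigma}\int e^{-|x+\mu-z|/\sigma}p_k(z)\,dz,\qquad 0\le x<h,\ k\ge0.
\end{equation}
The case $k=0$ and (\ref{cdf}) give the initial values. The right-hand side is continuous in $x$, so each $p_k$ is continuous except at $h$. By Lemma \ref{Green},
\begin{equation}\label{odeP}
Lp_{k+1}(x)=p_k(x+\mu),\qquad 0<x<h,\quad x+\mu\ne h.
\end{equation}

\medskip\noindent\textbf{Form of the probabilities.}
Let $I=I_n^i$ and $m=m_n^i$. We have $\sup I=h-(\ell_n-i)\mu$ if $\mu>0$, and $\inf I=(i-1)|\mu|$ if $\mu<0$. So the translates $I+s\mu$ with $0\le s<m$ lie in $(0,h)$, as they trivially do if $\mu=0$. For the next translate there are three possibilities.
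\begin{itemize}
\item If $\mu>0$ and $\ell_n-i+1\le n$, then $I+m\mu\subset(h,\infty)$, where $p_{n-m}=\delta_{n,m}$. (For $i=1$, note that $\ell_n\le n$ forces $\ell_n\mu\ge h$.)
\item If $\mu<0$ and $i<n$, then $I+m\mu\subset(-\infty,0)$, where $p_{n-m}=P(n-i|0)$. (For $i=\ell_n$, note that $\ell_n<n$ forces $\ell_n|\mu|\ge h$.)
\item Otherwise $m=n$ and $I+m\mu\subset(-\infty,h)$, where $p_0=0$.
\end{itemize}
In each case $I+m\mu$ avoids $h$, and $p_{n-m}$ equals the constant $\eta_n^i$ on it. Applying (\ref{odeP}) $m$ times we get $L^mp_n=\eta_n^i$ on $I$. Since $L$ fixes constants, $L^m(p_n-\eta_n^i)=0$, and (\ref{kernel}) gives (\ref{Pn}).

\medskip\noindent\textbf{Coefficients.}
The data listed in the theorem describe the measure $\rho(dz)=2^n\sigma^{n-1}p_n(z)\,dz$. By (\ref{backward}), $w(y)=2^{n+1}\sigma^nP(n+1|y-\mu)$ on $I_{n+1}^i+\mu\subset I_n^{i^*}$. Since $y-\mu+\theta_{n+1}=y+\theta_n=t$, Lemma \ref{Coeff} applies with
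\[
A(t)=e^{-\mu/\sigma}\sum_j\alpha_{n+1}^{(i,j)}t^j,\qquad B(t)=e^{\mu/\sigma}\sum_j\beta_{n+1}^{(i,j)}t^j,\qquad C=2^{n+1}\sigma^n\eta_{n+1}^i.
\]
This gives (\ref{recFET}). For $\mu=0$ and $j=n$ the recursion reads $\beta_{n+1}^{(1,n)}=\beta_n^{(1,n-1)}/n$. These coefficients all vanish because $\beta_1^{(1,0)}=0$.
\end{proof}

\subsection{Proof of Corollary \ref{Large}}
\begin{proof}
Here $\ell_n=m_n^1=1$, and $I_n^{i^*}$ is an outer interval.

(i) We have $i^*=2$, so $\mathcal A^{(2,0)}=0$ and $\mathcal B^{(2,0)}=\Lambda(h)$. Hence $P(n|x)=\delta_{n,1}+\beta_ne^{-x/\sigma}$, with $\beta_1=-\frac12e^{(h-\mu)/\sigma}$ and
\[
\beta_{n+1}=\frac{e^{-\mu/\sigma}}{2\sigma}\int_{-\infty}^he^{z/\sigma}p_n(z)\,dz=q\beta_n+\tfrac12e^{(h-\mu)/\sigma}\delta_{n,1}.
\]
Thus $\beta_2=\frac12(1-q)e^{(h-\mu)/\sigma}$ and $\beta_n=q^{n-2}\beta_2$ for $n\ge2$.

(ii) We have $i^*=0$, so $\mathcal B^{(0,0)}=0$ and $\mathcal A^{(0,0)}=R(0)-\sigma d^0$. Hence $P(n|x)=\eta_n+\alpha_ne^{x/\sigma}$, with $\eta_{n+1}=P(n|0)=\eta_n+\alpha_n$ and
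\[
\alpha_{n+1}=\frac{e^{\mu/\sigma}}{2\sigma}\Big[\int_0^he^{-z/\sigma}p_n(z)\,dz-\sigma P(n|0)\Big]
=\frac{e^{\mu/\sigma}}{2\sigma}\big[(h-\sigma)\alpha_n-\sigma e^{-h/\sigma}\eta_n\big].\qedhere
\]
\end{proof}

\section{Illustration and comparison}

This section is not needed for the proofs. Take $\mu\ge0$ and $\theta_0=0$ in Theorem \ref{Position}. The quantities $A_s^{(1)}$ and $A_s^{(2)}$ of \cite[(3.11)]{LSZ} are exactly $\Psi^s|_{I_n^s}$ and $\Phi^s|_{I_n^s}$. With $I_n^{i-1}=(\tau_{i-1},\tau_i)$, the case $j=0$ of (\ref{recPos}) becomes
\begin{align*}
e^{\mu/\sigma}a_{n+1}^{(i,0)}&=\sum_{s=i}^{n+1}A_s^{(2)}+\Phi^{i-1}(\tau_i)+\sum_k(-1)^kk!\Big(\frac\sigma2\Big)^{k+1}a_n^{(i-1,k)}+(2\sigma)^nc_n\delta_{i,1},\\
e^{-\mu/\sigma}b_{n+1}^{(i,0)}&=\sum_{s=1}^{i-2}A_s^{(1)}-\Psi^{i-1}(\tau_{i-1})+\sum_kk!\Big(\frac\sigma2\Big)^{k+1}b_n^{(i-1,k)}+(2\sigma)^nc_n(1-\delta_{i,1}).
\end{align*}
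These formulae, the case $j\ge1$ of (\ref{recPos}) and the first line of (\ref{atom}) agree with \cite[(3.10)]{LSZ} after the following corrections to the latter.
\begin{itemize}
\item In its lines (a) and (b), $2/\sigma$ should be $\sigma/2$, and line (b) should have no leading minus sign. The proof in \cite{LSZ} arrives at the correct expressions.
\item In lines (c) and (d), $c_n$ needs the factor $(2\sigma)^n$.
\item The Gamma function in line (d) should be evaluated at the left endpoint of $I_n^{i-1}$. In line (c) with $i=n+1$, the right endpoint is $x+n\mu$.
\item The indices should run up to $i=n+2$ and $j=m_{n+1}^i-1$.
\end{itemize}
Similar slips occur in other recursions, and we do not list them all. For instance, the Gamma term in \cite[(4.22c)]{LSZ} needs a minus sign. By linear independence, the coefficients in (\ref{fn}) and (\ref{Pn}) are unique, so the corrected values involve no choice.

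As an example let $\sigma=1$, $\mu>0$ and $\xi=x+\mu$. At $n=1$ we have $\kappa=e^{-\xi}$, $A_1^{(2)}=\xi e^{-\xi}$ and $A_2^{(2)}=\frac12e^{-\xi}$. One step of the recursion gives $c_2=\frac18(2\xi+3)e^{-\xi-\mu}$ and
\[
f_2(u)=
\begin{cases}
c_2e^{u} & 0<u\le\mu,\\[2pt]
\frac14\big(1+|u-x-2\mu|\big)e^{-|u-x-2\mu|}+\frac18e^{-x-u} & u\ge\mu.
\end{cases}
\]
The two expressions agree at $u=\mu$. The sets $[0,\mu]$ and $(\mu,\infty)$ have masses $\frac18(2\xi+3)e^{-\xi}$ and $1-\frac14(2+\xi)e^{-\xi}+\frac18e^{-\xi}$, which add up to one. Here $a_2^{(1,0)}=4c_2=(\xi+\frac32)e^{-\xi-\mu}$. The printed formula \cite[(3.10c)]{LSZ} would give $(\xi+1)e^{-\xi-\mu}$, so a correction is needed already at the second step.

\end{document}
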